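# Under SETH, a Polylogarithmic Gain over Greedy Generalized Column Subset Selection Requires Nearly Exhaustive Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of approximating a matrix by $r_1$ of its $n$ columns together with $r_2$ unrestricted vectors. In the Frobenius norm, a polynomial time greedy search comes within a factor $1+r_1/(r_2+1)$ of the optimal squared error. Suppose that $r_1$ is a constant fraction of $n$ and $r_2=o(n)$. We prove that under the Strong Exponential Time Hypothesis (SETH), no algorithm with running time $\binom n{r_1}^{1-\epsilon}$ can reduce the excess $r_1/(r_2+1)$ by a factor of $\log^3 n$. When $r_1$ is a fixed fractional power of $n$, the same holds for a reduction by any fixed positive power of $r_1$. These worst case lower bounds apply to every unitarily invariant norm, and include ordinary column subset selection.

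## 1 Introduction

A low rank approximation is easier to interpret when some of its vectors are taken from the data. Let $X$ be a matrix with $n$ columns and let $\Theta$ be a unitarily invariant norm. The double low-rank representation (**DLRR**) of (Shah et al. 2018) has the form

$$X\approx SA_1+VA_2, \tag{1}$$

where $S$ holds $r_1$ columns of $X$ and $V$ holds $r_2$ arbitrary vectors. We write $r=r_1+r_2$. Taking $r_2=0$ gives the Column Subset Selection Problem (CSSP). The error of a selection and the optimal error are:

$$\boxed{\begin{aligned}
\operatorname{err}(S)&=\min_{A_1,V,A_2}\Theta(X-SA_1-VA_2), && |V|=r_2\\
e^*&=\min_{S}\ \operatorname{err}(S), && S\subset X,\ |S|=r_1
\end{aligned}} \tag{2}$$

An algorithm has **ratio** $\rho$ if its selection satisfies $\operatorname{err}(S)^2\le\rho\,(e^*)^2$.

Exhaustive search attains ratio 1 by examining $\binom n{r_1}$ selections. The heuristic searches of (Arai, Maung, and Schweitzer 2015; Shah et al. 2018; He et al. 2019) usually examine far fewer, and the last two papers gain further speed by giving up optimality. We ask how much accuracy must be given up before a speedup can be guaranteed. Under SETH, and in the ranges stated in the abstract, one must settle for nearly the ratio of a greedy algorithm.

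In the Frobenius norm the CSSP is NP-complete (Shitov 2021), and the Unique Games Conjecture rules out an approximation scheme (Çivril 2014). Volume sampling attains ratio $r_1+1$ in expectation (Deshpande et al. 2006). These results give neither a growing inapproximability factor nor the exponent of the running time. The closest result on the exponent that we know is (Gupte and Vaikuntanathan 2021). It shows that brute force is essentially optimal for sparse least squares, assuming conjectures on weighted cliques or closest vectors. In that problem the target vector cannot be selected, and there is no counterpart of the greedy guarantee.

## 2 The algorithm and the lower bound

The nodes of the subset graph are sets of columns, and a child extends its parent by one column. For a node $S$ with $k$ columns, the heuristic $f(S)$ of (Shah et al. 2018) is the least error attainable with $S$ and $r-k$ unrestricted vectors. It never exceeds the error of a selection containing $S$, and it equals $\operatorname{err}(S)$ when $k=r_1$.

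Fix an integer $0\le h\le r_1$. A **dive** starts at a uniformly random node with $r_1-h$ columns and moves $h$ times to the child with the smallest $f$. The case $h=r_1$ is the greedy algorithm. Put

$$\rho_h=1+\frac{h}{r_2+1}. \tag{3}$$

The following benchmark is a consequence of the selection step of (Osinsky 2023), in the form given in (Cortinovis and Kressner 2024).

**Proposition:** In the Frobenius norm, a dive attains ratio $\rho_h$ with probability at least $\binom{n-r_1+h}{h}\big/\binom n{r_1}$.

### 2.1 The lower bound

SETH (Impagliazzo and Paturi 2001) states that for each $\epsilon>0$ there is a width $w_0$ such that satisfiability of $w_0$-CNF formulas with $N$ variables cannot be decided in time $O(2^{(1-\epsilon)N})$.

**Theorem:** Assume SETH. Fix a rational $\alpha\in(0,1)$ and constants $\epsilon,\eta\in(0,1)$. Let $h$ and $r_2=o(n)$ be nonnegative integer functions of $n$, computable in time polynomial in $n$. Suppose that either

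* **(a)** $r_1=\lfloor\alpha n\rfloor$ and $h=o(n/\log^2n)$, or
* **(b)** $r_1=\lfloor n^\alpha\rfloor$ and $h\le r_1^{1-\eta}$.

Then, for every unitarily invariant norm, no algorithm for the DLRR on rational matrices has ratio $\rho_h$ and running time

$$\binom n{r_1}^{1-\epsilon}\cdot\operatorname{poly}(\text{input length}). \tag{4}$$

No algorithm with this running time can even compute a number between $(e^*)^2/\rho_h$ and $(e^*)^2$. Both statements hold already for matrices with $r+1$ independent rows.

The second statement limits every admissible heuristic, even one that spends almost the time of exhaustive search at the root. The reduction is deterministic, so the randomized form of SETH excludes randomized algorithms as well.

The range of $h$ is close to the largest possible. In both cases, if $h$ is a constant fraction of $r_1$, then $\binom n{r_1}^{1-\Omega(1)}$ dives attain ratio $\rho_h$ in the Frobenius norm with high probability. On matrices with $r+1$ independent rows this extends to all unitarily invariant norms. Indeed, a selection can be made independent without increasing its error. The residual then has rank one, and all these norms agree up to scaling.

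We do not settle the values of $h$ between those of the theorem and $\Omega(r_1)$. Our hard matrices have entries with polynomially many bits and are very badly conditioned, so the theorem does not address well conditioned data.

### 2.2 Outline of the reduction

The proposition indicates what a reduction must achieve: any $r_1-h$ columns of a good selection have to certify that the formula is satisfiable. Moreover, the number of selections can be only about $2^N$, which leaves no room for the usual PCP transformations.

We first design checks that verify an assignment even when $h$ of its blocks are erased. We then express all the checks by one family of linear equations, from which an assignment selects a subfamily. Finally we turn the equations into columns.

Several ingredients are borrowed. Multiplying Reed–Solomon codewords to verify many products at once comes from packed secret sharing (Franklin and Yung 1992). Codes have been used to create gaps in fine-grained reductions by (Abboud, Rubinstein, and Williams 2017; Bitansky et al. 2024). Packing many computations into one and enumerating its possible values follows (Chen 2020). The matrix $\Pi$ in Lemma 4 is that of (Gabizon and Raz 2008). The simplex in Lemma 5 adapts the tight example of (Deshpande et al. 2006).

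## 3 Proofs

### 3.1 Proof of the proposition

Consider a node with $k<r_1$ columns. Let $Y$ be the residual of $X$ after projecting out these columns, and let $g=r-k$. We show that some child increases $f^2$ by a factor of at most $1+1/g$. If $Y$ has rank less than $g$, every child has $f=0$.

Otherwise, let the columns of $W$ be the top $g$ right singular vectors of $Y$, and denote the rows of $W$ by $w_l^T$. The matrix $B=Y-YWW^T$ satisfies $\|B\|_F=f$ and $BW=0$. Since $\sum_l\|w_l\|^2=g$, some $l$ has $w_l\ne0$ and $\|B_l\|^2/\|w_l\|^2\le f^2/g$, where $B_l$ is column $l$ of $B$. Define

$$B'=B-B_l(Ww_l)^T/\|w_l\|^2 .$$

Its column $l$ is zero, and $\|B'\|_F^2=f^2+\|B_l\|^2/\|w_l\|^2$. The matrix $Y-B'$ has rank at most $g$ and contains the nonzero column $Y_l$. So adding column $l$ gives the required child.

The product of the factors over $g=r_2+1,\dots,r_2+h$ is $\rho_h$. If the dive starts inside a fixed optimal selection, its initial $f$ is at most $e^*$. This has probability $\binom{r_1}{h}/\binom n{r_1-h}$, which equals the stated quantity. ∎

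### 3.2 Blocked formulas

In the rest of the paper we may assume $h\ge1$. Fix a width $w_0$ and a constant $0<\gamma<1/4$. Implied constants may depend on $w_0,\gamma,\alpha$, and $N$ is sufficiently large.

A **blocked formula** is a CNF formula in variables $x_{i,l}$, where $1\le i\le K$ is a block and $1\le l\le b$ is a position. The blocks are partitioned into $O(1)$ classes $I_a$. Each variable occurs in $O(1)$ clauses. Each clause has at most $w=O(1)$ literals, which lie in distinct classes. We take $w\ge2$.

Every block also has **slots** $1,\dots,q$ and a **weight** $\kappa_i$ with $1\le\kappa_i\le q$. We put $j=\sum_i\kappa_i$. A choice of $\kappa_i$ slots encodes the variables of block $i$ as follows.

* In case (a), $q=b=O(1)$, and the variables form the indicator vector of the chosen slots.
* In case (b), $q=2^b$ and $\kappa_i=1$. Slot $t$ encodes the binary digits of $t-1$.

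**Lemma 1:** From a $w_0$-CNF formula $\Phi$ with $N$ variables one can compute, in time $2^{2\gamma N}\operatorname{poly}(N)$, a number $n=\operatorname{poly}(N)$ and at most $2^{2\gamma N}$ blocked formulas. They satisfy $K=\Theta(r_1)$, $b=O(\log n)$, and

$$\log_2\binom n{r_1}\le(1+3\gamma)N,\qquad j\le r_1,\qquad qK+(r_1-j)+h+r_2+2\le n. \tag{5}$$

If $\Phi$ is unsatisfiable, so are all of them. If $\Phi$ is satisfiable, one of them has a satisfying assignment encoded by a choice of slots.

**Proof:** The sparsification lemma (Impagliazzo, Paturi, and Zane 2001; Impagliazzo and Paturi 2001) writes $\Phi$, in time $2^{\gamma N}\operatorname{poly}(N)$, as a disjunction of at most $2^{\gamma N}$ formulas of width $w_0$ in the same variables, with $O(1)$ occurrences of each variable. We treat each of them separately. In any formula of bounded width and occurrence, greedy coloring splits the variables into $\chi=O(1)$ classes so that no clause has two variables in one class.

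*Case (b).* Put $b=\lfloor\log_2(n/(2r_1))\rfloor$, and take the least $n$ for which $(r_1-\chi)b\ge N$. Then $r_1b=(1+o(1))N$. Cut each class into blocks of $b$ variables, filling the last block with dummy variables. We get $N/b\le K=j\le r_1$ and $qK\le n/2$. Since $\log_2\binom n{r_1}\le r_1(b+4)$, (5) follows.

*Case (a).* Let $H$ be the binary entropy function. Choose constants $n_1,b_1$ such that $\alpha n_1$ is an integer, $\binom{n_1}{\alpha n_1}\ge2^{b_1}$, and $b_1\ge(1-\gamma)H(\alpha)n_1$. Fix a map $\{0,1\}^{n_1}\to\{0,1\}^{b_1}$ that is already onto when restricted to strings with $\alpha n_1$ ones. Use it to replace each group of $b_1$ variables by $n_1$ new ones, and rewrite each clause in CNF.

The new formula has $n_0=n_1\lceil N/b_1\rceil$ variables and bounded width and occurrence. It is satisfiable exactly when the old one is, and then it has a solution with $\alpha n_0$ ones. Color it and cut each class into groups of $q-1$ variables, the last possibly smaller. Fill each group with dummies to obtain a block of $q$ variables. In the intended solution exactly one dummy per block equals 1.

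Thus $K\le n_0/(q-1)+\chi$. List all weight vectors with sum $j=\alpha n_0+K$. For a large constant $q$ there are at most $q^K\le2^{\gamma N}$ of them, and $K\le\alpha\gamma n_0-1$. Take $n=\lceil(1+\gamma)n_0\rceil$. Then $j\le r_1$ and $qK-j\le(1-\alpha)n_0+\chi q$, which gives the last inequality of (5). The first follows from $H(\alpha)n\le\frac{1+\gamma}{1-\gamma}N+O(1)$. ∎

### 3.3 Checks that tolerate erasures

Fix a blocked formula and a prime $n<p\le2n$. A **run** consists of the following data.

* A position and a sign for each class. They determine a literal $\lambda_i(x)$, equal to $x_{i,l}$ or $1-x_{i,l}$, in every block $i$ of that class.
* A vector $u^0\in\mathbb F_p^K$ and a matrix $F\in\mathbb F_p^{K\times K}$.
* A list of **checks**, which are affine equations in vectors $v^0,\dots,v^{w-1}\in\mathbb F_p^K$.

The inputs of the run are $u^0$ and $u^d=Fv^{d-1}$ for $1\le d<w$. The **gate equations** at block $i$ are

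$$v_i^d=\lambda_i(x)\,u_i^d,\qquad 0\le d<w. \tag{6}$$

Let $Z$ be a set of blocks, and let $x$ be a 0/1 assignment to the other blocks. The pair $(x,Z)$ **passes** a run if some $v^0,\dots,v^{w-1}$ satisfy all its checks, and satisfy (6) outside $Z$.

Define the moments $M_{a,k}(v)=\sum_{i\in I_a}i^kv_i$. Vandermonde matrices are invertible, so:

$$\text{if } v \text{ has at most } h \text{ nonzero entries in } I_a \text{ and } M_{a,k}(v)=0 \text{ for } 0\le k<h,\text{ then } v=0 \text{ on } I_a. \tag{7}$$

Put $s=h\lceil\sqrt{K/h}\,\rceil$. Since $h=o(K)$, we have $s<p$. A **table** $\mu$ lists elements $\mu_{a,l,k}\in\mathbb F_p$ for all classes $a$, positions $l$, and $0\le k<s+h$. It is **correct** for $x$ if $\mu_{a,l,k}=M_{a,k}(x_{\cdot,l})$ throughout.

**Lemma 2:** For each table $\mu$ one can construct in polynomial time $R=O(b^{w+1}\sqrt{K/h})$ runs, with $O(h)$ checks each, such that:

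1. If $x$ satisfies the formula and $\mu$ is correct for $x$, then $(x,\emptyset)$ passes every run.
2. If some $(x,Z)$ with $|Z|\le h$ passes every run, then the formula is satisfiable.

**Proof:** We describe the runs while proving part 2. Suppose that $(x,Z)$ passes them all.

*Completing the assignment.* For each position $l$ and each $0\le g<s/h$, take the run with literals $x_{i,l}$, with $u^0_i=i^{gh}$, and with $F=0$. Its checks are

$$M_{a,k}(v^0)=\mu_{a,l,gh+k}\qquad\text{for all } a \text{ and } 0\le k<2h .$$

Let $v^{(g)}$ be the vector $v^0$ with which this run is passed. Define $\tilde x_{i,l}=v^{(0)}_i$. This extends $x$ to all blocks, with values in $\mathbb F_p$.

The vector with entries $v^{(g+1)}_i-i^hv^{(g)}_i$ vanishes outside $Z$. Its first $h$ moments vanish by the checks, so it is zero by (7). Therefore $v^{(g)}_i=i^{gh}\tilde x_{i,l}$ for all $i$ and $g$. The checks now say that $\mu$ is correct for $\tilde x$.

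*Enforcing the erased gates.* In all remaining runs, the input on each class $I_a$ will be given as a polynomial $u^d_i=\sum_{g<s}c_gi^g$. Its coefficients are constants for $d=0$ and linear functions of $v^{d-1}$ for $d\ge1$. Let $l$ be the position used by the class. Put $\mu'_k=\mu_{a,l,k}$ for a positive literal and $\mu'_k=M_{a,k}(\mathbf 1)-\mu_{a,l,k}$ for a negative one. For every $a$ and $d$ we include the checks

$$M_{a,k}(v^d)=\sum_{g<s}c_g\,\mu'_{k+g},\qquad 0\le k<h .$$

Since $\mu$ is correct for $\tilde x$, the right side is the corresponding moment of the vector $(\lambda_i(\tilde x)u_i^d)_i$. This vector agrees with $v^d$ outside $Z$. By (7), the gate equations hold for $\tilde x$ at **every** block.

In the runs below, inputs that are not specified are zero.

*The completion is Boolean.* Cut each class $I_a$ into sets $J$ of size $s$, the last possibly smaller. For each $J$ and $l$, take the run that uses the literals $x_{i,l}$ and the input $u^0=1$ on $I_a$. On this class let $Fv$ be the polynomial of degree less than $|J|$ that agrees with $v$ on $J$. Then $v^1_i-v^0_i=\tilde x_{i,l}^2-\tilde x_{i,l}$ for $i\in J$, and this vanishes outside $Z$. Add the checks

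$$\sum_{i\in J}i^k(v^1_i-v^0_i)=0,\qquad 0\le k<h .$$

By (7), all entries of $\tilde x$ are 0 or 1.

*The completion satisfies the clauses.* Order the literals of each clause by class, and call the list of their classes, positions and signs its pattern. There are $O(b^w)$ patterns, and a clause shares a block with $O(b)$ other clauses. So the clauses can be split into $O(b^{w+1}+Kb/s)$ batches, each consisting of at most $s$ clauses with one pattern and no shared blocks.

Each batch gets one run, which uses the negations of the literals in its pattern. Set $u^0=1$ on the first class of the pattern. On each later class of the pattern, define $Fv$ by interpolation: its value at a block of a clause is the value of $v$ at the preceding block of that clause. At most $s$ values are prescribed, so the degree is less than $s$.

Suppose the clauses have $d+1$ literals. At the last block of a clause, $v^d$ is the product of its negated literals. Add the check that these entries sum to zero. The sum counts the violated clauses of the batch, and $s<p$, so there are none. This proves part 2.

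Under the assumptions of part 1, the solution of (6) satisfies each check above. The number of runs is $O(bs/h+b^{w+1}+Kb/s)$, as claimed. ∎

### 3.4 From runs to linear equations

Let $z,\delta$ be indeterminates, and let $\mathbb K=\mathbb Q(z)((\delta))$ be the field of Laurent series in $\delta$. For a vector over $\mathbb K$, $\operatorname{ord}$ denotes the lowest power of $\delta$ in its entries, with $\operatorname{ord}0=\infty$.

A **formal system** consists of equations $\ell(y)=0$ in $j$ unknowns and a vector valued map $\Psi(y)$. All are affine in $y$, with coefficients in $\mathbb Q[z,\delta,\delta^{-1}]$. Equations are called independent if their linear parts are. The system is

* **positive** if some $j$ independent equations have a solution with $\operatorname{ord}\Psi(y)\ge1$;
* **negative** if $\operatorname{ord}\Psi(y)\le0$ for every $y\in\mathbb K^j$ that solves at least $j-h$ equations.

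**Lemma 3:** From a blocked formula of Lemma 1 one can list, in time $2^{o(N)}$, formal systems with $qK$ equations each. If the formula has an encoded satisfying assignment, one of them is positive. If it is unsatisfiable, all are negative. In every system some $j$ equations are independent and the linear part of $\Psi$ is injective. All dimensions, degrees and coefficient lengths are polynomial in $n$.

**Proof:** Enumerate the tables $\mu$, and for each one take the runs of Lemma 2. The unknowns are the coefficients of polynomials $y_i(t)$ of degree less than $\kappa_i$, one for each block.

*Gates.* For each literal $\lambda_i$ there are numbers $\omega_{i,t}\in\{0,1\}$ and a slot $t_i$ with the following property over $\mathbb F_p$. If $\kappa_i$ slots encode the values of $x$ in block $i$, then

$$y_i(t)=\omega_{i,t}\,u\ \text{ at these slots}\quad\Longrightarrow\quad y_i(t_i)=\lambda_i(x)\,u. \tag{8}$$

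In case (b), $y_i$ is constant, and we let $\omega_{i,t}$ be the value of the literal under slot $t$. In case (a), let $t_i$ be the position of the literal. Let $\omega_{i,\cdot}$ be the indicator of $t_i$ for a positive literal and its complement for a negative one. If $t_i$ is chosen, (8) is immediate. Otherwise all the prescribed values are equal, so $y_i$ is the constant $0$ or $u$ respectively, and (8) holds again.

For a given run, write $v(y)=(y_i(t_i))_{i\le K}$.

*Equations.* Number the runs $c=1,\dots,R$, noting that $R<p$. By **reduction at $c$** we mean setting $z=c$ and reducing modulo $p$. By interpolation, any $R$ elements of $\mathbb F_p$ are the reductions of one polynomial in $\mathbb Z[z]$ of degree less than $R$, with coefficients in $[0,p)$.

Apply this coefficient by coefficient. We obtain polynomials $P_{i,t}$ and linear forms $Q_{i,t}(y)$ whose reductions at $c$ are the quantities $\omega_{i,t}u^0_i$ and $\omega_{i,t}(Fv(y))_i$ of run $c$. Slot $t$ of block $i$ gets the equation

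$$y_i(t)=p\,z^R\,t^{\kappa_i}+P_{i,t}+\delta\,Q_{i,t}(y). \tag{9}$$

Any choice of $\kappa_i$ equations from every block is independent, because at $\delta=0$ its matrix is block diagonal with Vandermonde blocks.

*The map $\Psi$.* We define a list $\varphi(y)$ of $O(h)$ linear forms over $\mathbb Z[z]$, of two kinds.

The first kind are the **anchors** $\sum_i(i^k\bmod p)\,y_{i,g}$, for $0\le k<h$ and $0\le g<\max_i\kappa_i$. Here $y_{i,g}$ is the coefficient of $t^g$ in $y_i$.

For the second kind, pad the runs with trivial checks so that all have equally many. Write check $k$ of a run as $\beta_k+\sum_d\beta_{k,d}\cdot v^d=0$. By interpolation, include a form $\varphi_{k,d}(y)$ whose reduction at each $c$ is $\beta_{k,d}\cdot v(y)$ for run $c$.

Let $D=\prod_{1\le t<t'\le q}(t'-t)$ in case (a), and $D=1$ in case (b). This is a constant prime to $p$. Choose $\kappa_i$ slots in every block, and solve their equations as $y=\sum_{d\ge0}\delta^dy^d$. By induction on $d<w$, the entries of $D^{d+1}y^d$ are integer polynomials in $z$ of degree at most $(d+1)R$, with coefficients of size $n^{O(1)}$.

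Consequently each entry of $D^w\varphi(y)\bmod\delta^w$ is described by $O(R)$ integers of size $n^{O(1)}$. Enumerate all candidate values $\tau$ of $\varphi(y)\bmod\delta^w$ within these bounds. Keep $\tau$ only if, for every run $c$ and each of its checks $k$,

$$\beta_k+\sum_d\big(\text{coefficient of }\delta^d\text{ in }\tau_{k,d},\text{ reduced at }c\big)=0. \tag{10}$$

For each kept $\tau$, output the equations (9) together with

$$\Psi(y)=\big(\delta y,\ \delta^{1-w}(\varphi(y)-\tau)\big).$$

The logarithm of the number of pairs $(\mu,\tau)$ is

$$O\big((bs+hR)\log n\big)=O\big(b^{w+1}\sqrt{hK}\,\log n\big).$$

By the assumptions on $h$, this is $o(N)$ in both cases.

*A satisfiable formula.* Let $x$ be an encoded satisfying assignment. Take its correct table, let $y$ solve the equations of its slots, and put $\tau=\varphi(y)\bmod\delta^w$. By (8) and (9), the reductions of $v(y^d)$ at $c$ satisfy all gate equations of run $c$. These equations have a unique solution, which satisfies the checks by Lemma 2. Hence $\tau$ is kept, and $\operatorname{ord}\Psi(y)\ge1$.

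*A system that is not negative.* Suppose that $y\in\mathbb K^j$ solves at least $j-h$ equations and $\operatorname{ord}\Psi(y)\ge1$. Then $y=\sum_{d\ge0}\delta^dy^d$ with $y^d\in\mathbb Q(z)^j$, and $\varphi(y)\equiv\tau\pmod{\delta^w}$.

No block has $\kappa_i+1$ satisfied equations. Otherwise, set $\delta=0$ in them and take the divided difference of order $\kappa_i$ in $t$. The left side of (9) gives zero, while the right side gives $pz^R$ plus terms of lower degree. It follows that, outside a set $Z$ of at most $h$ blocks, exactly $\kappa_i$ equations hold in block $i$. Their slots encode an assignment $x$ outside $Z$.

Let $\mathcal A$ be the ring of polynomials in $z$ whose rational coefficients have denominators prime to $p$. We show by induction that $y^d$ has entries in $\mathcal A$ for $d<w$. Outside $Z$ this follows from (9), since the Vandermonde determinants divide $D$. Inside $Z$, fix $g$ and consider the unknowns $y^d_{i,g}$ with $i\in Z$ and $\kappa_i>g$. There are at most $h$ of them. The same number of initial anchors gives a square system for them, with right side in $\mathcal A$. Its integer matrix is Vandermonde modulo $p$, so it is invertible over $\mathcal A$.

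We may therefore reduce $v(y^d)$ at each $c$. The resulting vectors satisfy the gate equations outside $Z$ by (8), and the checks by (10). So $(x,Z)$ passes every run, and the formula is satisfiable by Lemma 2. ∎

### 3.5 Removing the indeterminates

We next substitute numbers for the indeterminates. We also compress $\Psi$ to $h+1$ coordinates, which is what will produce the ratio $\rho_h$.

Put $\Gamma=2n$. A **numerical system** consists of rational affine equations in $j$ unknowns, some $j$ of them independent, and a rational affine map $T:\mathbb R^j\to\mathbb R^{h+1}$. It is

* **positive** if some $j$ independent equations have a solution with $\|T(y)\|\le1/\Gamma$;
* **negative** if $\|T(y)\|\ge\Gamma$ whenever $y$ solves at least $j-h$ independent equations.

**Lemma 4:** Each system of Lemma 3 can be converted in polynomial time into a numerical system with the same numbers of equations and unknowns. Positive systems stay positive, and negative systems stay negative.

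**Proof:** Let $\theta$ be a new indeterminate and put $\mathbb K'=\mathbb Q(z,\theta)((\delta))$. A negative system remains negative over $\mathbb K'$. Indeed, applying a $\mathbb Q(z)$-linear projection of $\mathbb Q(z,\theta)$ onto $\mathbb Q(z)$ to every coefficient turns a counterexample over $\mathbb K'$ into one over $\mathbb K$.

*Compression.* Let $\Pi$ be the matrix with entries $\Pi_{k,l}=\theta^{kl}$, where $1\le k\le h+1$ and $l$ ranges over the coordinates of $\Psi$. Let $U$ be a subspace defined over $\mathbb K$, of dimension $g\le h+1$. We claim that $\Pi$ preserves the order of every vector in the $\mathbb K'$-span of $U$.

The power series vectors in $U$ form a direct summand of the module of all power series vectors. Hence $U$ has a basis $u_1,\dots,u_g$ of power series vectors whose constant terms $\bar u_1,\dots,\bar u_g$ are independent over $\mathbb Q(z)$. After a change of basis, their last nonzero entries are in positions $l_1<\dots<l_g$.

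Entry $k$ of $\Pi\bar u_i$ has degree $kl_i$ in $\theta$. In the determinant of the first $g$ rows, the diagonal term has strictly larger degree than every other term. So the vectors $\Pi\bar u_i$ are independent too. Thus both $\sum c_iu_i$ and its image have order $\min_i\operatorname{ord}c_i$, which proves the claim.

Now let $J$ be a set of at least $j-h$ independent equations. Its solutions form an affine space of dimension at most $h$, so the claim applies to the span of their images under $\Psi$. Parametrize the solutions by Cramer's rule. Their images under $\Pi\Psi$ then form a set $a_0+\operatorname{span}(a_1,\dots,a_k)$, where $k=j-|J|$ and $a_1,\dots,a_k$ are independent. Define the quotient of Gram determinants

$$G_J=\frac{\operatorname{Gram}(a_0,a_1,\dots,a_k)}{\operatorname{Gram}(a_1,\dots,a_k)}\in\mathbb Q(z,\theta,\delta).$$

This is the formula for the squared distance of that set from the origin. Its denominator is nonzero, because a sum of squares of rational functions vanishes only if each of them does.

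By the normal equations, $G_J$ is the sum of the squared entries of $\Pi\Psi(y)$ for some solution $y$ over $\mathbb Q(z,\theta,\delta)$. The lowest terms of these squares cannot cancel. Hence a negative system has $\operatorname{ord}G_J\le0$ for every $J$. A positive system has $\operatorname{ord}G_J\ge2$ for some $J$ of size $j$.

*Substitution.* Consider all minors of the equations and all numerators and denominators of the $G_J$. They come from a bounded number of nested determinants of polynomial size. So, after clearing denominators, they are integer polynomials in $z,\theta,\delta$ of degree less than $L$ whose coefficients have absolute sum less than $2^L$. Here $L=\operatorname{poly}(n)$ can be fixed in advance and does not depend on $J$.

Set $z=2^{L+1}$, $\theta=z^L$, and $C=2^Lz^{L^2}$. Distinct monomials in $z,\theta$ become distinct powers of $z$, and the highest power dominates. So each nonzero polynomial on our list becomes an integer polynomial in $\delta$ of the same order, whose coefficients have absolute sum at most $C$.

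Set $\delta=(2C\Gamma)^{-2}$. A polynomial on the list of order $k$ now has absolute value between $\delta^k/2$ and $C\delta^k$. Thus the independent sets of equations are unchanged, and all the distance formulas remain valid. A negative system has $G_J\ge1/(2C)$ for every $J$. A positive system has $G_J\le2C\delta^2$ for some $J$ of size $j$. The map $T=2C\Gamma\,\Pi\Psi$ has the required properties, and all numbers have polynomial length. ∎

### 3.6 The matrix

Scale $\Theta$ to agree with the spectral norm on matrices of rank one. It is then at least the spectral norm on all matrices. Put

$$m=h+r_2+1,\qquad \zeta=(m+1)(1+2\Gamma^{-2}),$$

so that $\rho_h=m/(r_2+1)$.

**Lemma 5:** From a numerical system with $r_1$ unknowns and $n-m-1$ equations one can compute, in polynomial time, a rational $(r+1)\times n$ matrix $X$ of full row rank with the following properties. If the system is positive, then $(e^*)^2\le\zeta$. If it is negative, then every selection has squared error greater than $\rho_h\zeta$, even in the spectral norm.

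**Proof:** For a point $(y,y')\in\mathbb R^{r_1}\times\mathbb R^{r_2}$, write $v=(T(y),y')\in\mathbb R^m$. Define $m+1$ affine functions of the point:

$$\nu_k=1+v_k\quad(1\le k\le m),\qquad \nu_{m+1}=1-\sum_kv_k .$$

Their sum is $m+1$. Also $\|\nu\|^2=m+1+\|v\|^2+(\sum_kv_k)^2$, and therefore

$$\|v\|^2\le\|\nu\|^2\le(m+1)(1+\|v\|^2). \tag{11}$$

Let $\ell_l(y)=0$ be the equations of the system. Using Cramer's bound, choose $\xi>0$ of polynomial length such that $\xi^2\sum_l\ell_l(y)^2\le\Gamma^{-2}$ whenever $y$ solves $r_1$ independent equations.

Let the columns of $Y$ be the coefficient vectors of the functions $\nu_k$ and $\xi\ell_l$, with the constant term first. These functions span the constants, the coordinates of $y$, and the coordinates of $y'$. Hence $Y$ has rank $r+1$, and its least singular value $\sigma$ is at least $2^{-\operatorname{poly}}$. Choose $\Lambda\ge\Gamma(m+1)/\sigma$ of polynomial length, and put

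$$X=\operatorname{diag}(1,\Lambda,\dots,\Lambda)\,Y .$$

*Positive system.* Select the columns of the $r_1$ equations in the definition, and let $y$ be their solution. These columns are independent and orthogonal to $u=(1,y/\Lambda,0)$. Let $V$ complete them to a basis of $u^\perp$. The residual has rank one and norm $\|X^Tu\|/\|u\|$. The entries of $X^Tu$ are the values of our functions at $(y,0)$. By (11), the squared error is at most $(m+1)(1+\Gamma^{-2})+\Gamma^{-2}\le\zeta$.

*Negative system.* Let $E=X-SA_1-VA_2$ be any residual. We show that

$$\|E\|_2^2\ge(1-\Gamma^{-2})\frac{(m+1)^2}{r_2+1}. \tag{12}$$

We may assume $\|E\|_2\le m+1$. Let $u=(u_0,u')$ be any unit vector orthogonal to $S$ and $V$. Then

$$\sigma\Lambda\|u'\|\le\|X^Tu\|=\|E^Tu\|\le m+1,$$

so $u_0^2\ge1-\Gamma^{-2}$. Since no such $u$ has $u_0=0$, the orthogonal complement of $S$ and $V$ is one dimensional. In particular, the columns of $S$ are independent.

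At the point $(y,y')=\Lambda u'/u_0$ all selected functions vanish, and $\|E\|_2\ge|u_0|\,\|\nu\|$. The linear parts of the selected functions are independent, because the functions are linearly independent and have a common zero. There are two cases.

* At least $r_1-h$ selected columns come from equations. Then $\|\nu\|\ge\|T(y)\|\ge\Gamma\ge m+1$.
* At least $h+1$ selected columns come from the $\nu_k$. Then at most $r_2+1$ of the $\nu_k$ are nonzero. They sum to $m+1$, so $\|\nu\|^2\ge(m+1)^2/(r_2+1)$.

Both cases give (12). Its right side exceeds $\rho_h\zeta$ because $\Gamma^2>3m+1$. ∎

### 3.7 Proof of the theorem

Suppose that an algorithm has ratio $\rho_h$ and running time (4). Fix any width $w_0$ and take $\gamma=\epsilon/10$. Given a $w_0$-CNF formula $\Phi$, apply Lemmas 1, 3 and 4. This yields $2^{2\gamma N+o(N)}$ numerical systems. One of them is positive if $\Phi$ is satisfiable, and all are negative otherwise.

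To each system add $r_1-j$ new unknowns, each with an equation setting it to zero. Then add equations $0=0$ until there are $n-m-1$ equations, which (5) permits. Neither step affects positivity or negativity.

Apply Lemma 5 and run the algorithm on each resulting matrix. Accept $\Phi$ if some returned selection $S$ has squared spectral error at most $\rho_h\zeta$. This error is singular value number $r_2+1$ of $X$ with $S$ projected out. The comparison therefore amounts to finding the inertia of a rational symmetric matrix, which takes polynomial time. By Lemma 5, we accept exactly when $\Phi$ is satisfiable.

If the algorithm instead returns a number between $(e^*)^2/\rho_h$ and $(e^*)^2$, accept when some returned number is at most $\zeta$. This is again correct by Lemma 5.

By (5), the total running time is

$$2^{2\gamma N+o(N)}\cdot2^{(1-\epsilon)(1+3\gamma)N}\le2^{(1-\epsilon/2+o(1))N}.$$

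The saving $\epsilon/2$ does not depend on $w_0$, which contradicts SETH. ∎
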